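# Smooth Anonymous Algorithms for Online Aggregative Games Need Exponential Time Over Time-Varying Unbalanced Digraphs

Claude

*Autonomous unpublished manuscript*

***Abstract*— Regret bounds for online aggregative games over time-varying unbalanced digraphs contain constants that are exponential in the number $N$ of players. This paper determines the exponential cost for all deterministic algorithms in which anonymous players know their out-degrees, broadcast their messages, and use updates that are differentiable at zero data. Memory and message size are unrestricted. Suppose that $N\ge7$, every graph is strongly connected, and out-degrees are at most $\Delta\ge3$. Then the best such algorithm needs $\Delta^{N/2}\ln(1/\varepsilon)$ rounds in the worst case to average to relative accuracy $\varepsilon\le(8N)^{-2}$, up to a factor $e^{\Delta}N^{\mathscr O(1)}$. The same threshold governs games. Every such algorithm has linear regret in some Cournot game that changes only once in $e^{-\Delta}\Delta^{N/2-2}/4$ rounds. This holds at sufficiently small amplitudes of the data, and at all amplitudes for linear algorithms. Conversely, a lazy push-sum algorithm tracks strongly monotone games with strictly feasible coupled constraints on the time scale $N^{\mathscr O(1)}\Delta^{N/2}$.**

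## I. INTRODUCTION

In an aggregative game (AG), the cost of a player depends on the other players only through an average of their decisions. Electricity markets and congestion problems are typical examples. Without a coordinator, the players must estimate this average over a network in order to reach a generalized Nash equilibrium (GNE) (see [1], [2]).

When costs and constraints change and are revealed only after play, the players have to track a moving GNE (see [3], [4]). Zuo and Deng [5] posed this problem for AGs over time-varying unbalanced digraphs. They combined mirror descent with the push-sum protocol [6], [7], and Du and Meng [8] used push-sum for stochastic costs. The constants in [5] contain powers of $1/\delta$, where the general guarantee is $\delta\ge N^{-NB}$ and $B$ is the connectivity period. Such bounds say nothing until the horizon is exponential in $N$. With doubly stochastic weights, by contrast, averaging takes polynomial time (see [9], [10]). Nedić and Olshevsky [7] noted this gap and called for better bounds. The underlying question is whether other weights, momentum or more memory can make unbalanced networks as cheap as balanced ones.

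It is well known that a random walk on a digraph can be exponentially slow, but this limits only the algorithms that use that walk. The lower bounds in [11], [12] are expressed through prescribed mixing matrices, and the negative results in [13] concern stochastic Push-Pull. The closest work is that of Olshevsky and Tsitsiklis [14], who proved by linearization that smooth averaging rules with one number of memory per node need $\Omega(N^2)$ rounds on a line. In the other direction, Viglietta [15] showed that anonymous nodes which know their out-degrees can find an exact average in $2N-2$ rounds on strongly connected time-varying digraphs (see also [16]). That algorithm tests received values for equality. An exponential lower bound therefore cannot come from a lack of information.

This paper answers the question for deterministic anonymous broadcast algorithms that are differentiable at zero data, which we call smooth. The contributions are as follows.

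- We prove that every smooth algorithm needs order $e^{-\Delta}\Delta^{N/2-2}\ln(1/\varepsilon)$ rounds to average to relative accuracy $\varepsilon\le(8N)^{-2}$. Small constant accuracy also takes exponential time. In the hard networks, all degrees are constant in time, and every graph is strongly connected and differs from one known graph in at most two edges. We know of no earlier exponential lower bound for this class.
- We deduce that every smooth algorithm has linear dynamic regret in a Cournot game whose equilibrium moves exponentially rarely. The amplitude of the data is arbitrary for linear algorithms, and sufficiently small otherwise.
- We show that the exponent is exact when $B=1$. A lazy form of push-sum averages on the time scale $(\Delta B)^{N/2}$, up to polynomial factors. It gives regret and violation bounds on this scale for strongly monotone games under Slater's condition.

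The lower bounds use the linearization idea of [14], the symmetry arguments of [17], [18], and the familiar directed path with backward edges. The new ingredient is a *signed* mixture of graphs, with a single exponentially small negative weight, under which a change of the average is invisible to every smooth algorithm.

Section II gives the model. Section III proves the lower bounds and presents the matching algorithm. Section IV evaluates the bounds in an example, and Section V concludes.

## II. PRELIMINARIES AND FORMULATION

This section fixes notation and defines the games and the class of algorithms.

### A. Preliminaries

*a) Notations:* The set of players is $\mathscr V$, with $|\mathscr V|=N$, and $\bar y=\frac1N\sum_i y^i$. The Euclidean norm is $\|\cdot\|$, and $\Pi_\Omega$ is the projection onto $\Omega$. The graph $\mathscr G_t$ at time $t$ has no loops or parallel edges. An edge $j\to i$ means that $i$ hears $j$. Player $i$ has in-neighbor set $\mathscr N_t^i$ and out-degree $d_t^i$. We set $[A(G)]_{ij}=1$ if $j\to i$ is an edge of $G$, and $0$ otherwise.

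*b) Signed Mixtures:* A signed mixture on a finite set $\mathbb G$ of graphs is a map $\rho:\mathbb G\to\mathbb R$ with $\sum_G\rho(G)=1$. Its norm is $M=\sum_G|\rho(G)|$. For a function $\phi$ of $k$ graphs, let

$$\mathbb E_\rho\phi=\sum_{G_1,\dots,G_k}\rho(G_1)\cdots\rho(G_k)\,\phi(G_1,\dots,G_k).$$

Adding arguments on which $\phi$ does not depend leaves this value unchanged. For scalar $\phi$,

$$\max|\phi|\ge M^{-k}\,|\mathbb E_\rho\phi|. \tag{1}$$

### B. Problem Formulation

At time $t$, player $i$ chooses $x_t^i\in\Omega_i\subset\mathbb R^n$. It then learns its cost $f_t^i(x)=J_t^i(x^i,\sigma(x))$ and its constraint function $g_t^i:\mathbb R^n\to\mathbb R^m$, where $\sigma(x)=\frac1N\sum_j\psi_j(x^j)$. One round of communication over $\mathscr G_t$ follows. The stage game is

$$\min_{x^i\in\Omega_i}J_t^i(x^i,\sigma(x))\quad \text{s.t.}\quad \bar g_t(x):=\frac1N\sum_j g_t^j(x^j)\le0_m. \tag{2}$$

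Let $\Omega=\prod_i\Omega_i$, and let $F_t$ stack the gradients $\nabla_{x^i}f_t^i$.

*Assumption 1:* All out-degrees are at most an integer $\Delta$, where $3\le\Delta\le N-1$. The union of any $B$ consecutive graphs is strongly connected.

Taking $\Delta=N-1$ leaves the degrees unrestricted.

*Assumption 2:* There are constants $C_0,\mu,\varsigma>0$ such that, for all $i$ and $t$:

(i) $\Omega_i$ is nonempty, convex and compact, with diameter at most $C_0$.

(ii) $f_t^i$ and the components of $g_t^i$ are convex and differentiable in $x^i$. Moreover, $\nabla_{x^i}f_t^i(x)=H_t^i(x^i,\sigma(x))$, where $H_t^i$ is revealed with the cost, is continuous, and is $C_0$-Lipschitz in its second argument.

(iii) $\psi_i$, $g_t^i$, $\nabla g_t^i$ and $\nabla_{x^i}f_t^i$ have norm at most $C_0$ on $\Omega$.

(iv) $F_t$ is $\mu$-strongly monotone on $\Omega$.

(v) Some $\hat x_t\in\Omega$ satisfies $\bar g_t(\hat x_t)\le-\varsigma1_m$.

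The variational inequality of $F_t$ over the feasible set has a unique solution $x_t^*$, which is a GNE (see [19]). Let $V_T=\sum_{t<T}\|x_{t+1}^*-x_t^*\|$. As in [5], performance is measured by

$$Reg_i(T)=\sum_{t=1}^T\big(f_t^i(x_t^i,x_t^{-i*})-f_t^i(x_t^*)\big), \tag{3}$$

$$Rg(T)=\Big\|\Big[\sum_{t=1}^T\sum_i g_t^i(x_t^i)\Big]_+\Big\|. \tag{4}$$

The lower bounds use only the following Cournot games, with private data $\theta_t^i\in[-1,1]$:

$$J_t^i=\frac{N-1}{2N}(x^i)^2+(\sigma-\theta_t^i)x^i,\quad \Omega_i=[-6,6],\quad \psi_i(x^i)=x^i,\quad g_t^i(x^i)=x^i-7. \tag{5}$$

Here $H_t^i=x^i+\sigma-\theta_t^i$, and Assumption 2 holds with $C_0=13$ and $\mu=\varsigma=1$. The coupled constraint is slack, and

$$x_t^{i*}=\theta_t^i-\frac{\bar\theta_t}{2},\qquad Reg_i(T)=\frac{N+1}{2N}\sum_{t=1}^T(x_t^i-x_t^{i*})^2. \tag{6}$$

The data have *amplitude* $\xi$ if all $|\theta_t^i|\le\xi$. They have *dwell time* $L$ if they are constant on each block $\{(k-1)L+1,\dots,kL\}$. In that case (6) gives $V_T\le2\xi\sqrt N\lfloor(T-1)/L\rfloor$.

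*Definition 1:* An *anonymous algorithm* gives each player a real state vector $s_t^i$, with a common initial value. With $\chi_t^i=(s_t^i,\theta_t^i)$, it sets

$$x_t^i=X_t(s_t^i),\qquad s_{t+1}^i=U_t\big(\chi_t^i,d_t^i;\ (\chi_t^j,d_t^j)_{j\in\mathscr N_t^i}\big), \tag{7}$$

where $U_t$ does not depend on the order of the received pairs. The maps are deterministic. They and the dimension of the state may depend on $t,N,\Delta$ and $B$.

The algorithm is *smooth* if $X_t$ and $U_t$ are differentiable in the states and data at the points visited by runs with all data equal to zero. It is *linear* if it is smooth and, for each graph sequence, the decisions are affine functions of the data.

*Remark 1:* In (7) a player broadcasts everything it knows, so any shorter broadcast is covered. Information that does not depend on the data, such as degree histories, may be processed arbitrarily. Indeed, it takes finitely many values at each time, so the maps can be taken locally constant in it.

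On (5), Algorithm 1 of [5] is smooth when it uses the Euclidean mirror map, zero initial decisions and the weights $1/(1+d_t^j)$. At zero data its projections are evaluated away from their kinks. Subgradient-push [7] and Push-DIGing [20] are also smooth on the costs $\frac12(x-\theta^i)^2$, with these weights and a common initialization.

Definition 1 also covers *averaging*, where $\theta_t\equiv\theta$ and $x_t^i$ estimates $\bar\theta$. As is customary (see [10]), the error after $t$ rounds is measured relative to the initial disagreement:

$$err(t)=\sup\frac{\max_i|x_{t+1}^i-\bar\theta|}{\max_i|\theta^i-\bar\theta|}. \tag{8}$$

The supremum is over nonconstant $\theta\in[-1,1]^N$ and graph sequences satisfying Assumption 1.

Our goal is to find how fast the best smooth algorithm averages, and how slowly a game must change for such an algorithm to track it.

## III. MAIN RESULTS

This section constructs the hard networks, proves the lower bounds, and analyzes an algorithm that attains their exponent.

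### A. Hard Network Design

Let $N\ge7$, $K=\lceil N/2\rceil-1$ and $d_a=\min\{a,\Delta\}$. Divide the players into classes $\mathcal C_a=\{a^+,a^-\}$, $1\le a\le K$, and a class $\mathcal C_0$ of one or two relays. The nominal graph $G^0$ has the following edges:

- forward edges $a^\pm\to(a+1)^\pm$, for $1\le a<K$;
- backward edges $a^\pm\to b^\pm$, for $2\le a<K$ and $1\le b<d_a$;
- all edges from $\mathcal C_K$ to $\mathcal C_0$, and all edges from $\mathcal C_0$ to $\mathcal C_1$.

The family $\mathbb G$ consists of $G^0$ and the following graphs, each obtained by changing two edges.

- $G^\times$ replaces $1^\pm\to2^\pm$ by $1^\pm\to2^\mp$.
- For $2\le a<K$ and $1\le b<d_a$, the graph $G^{ab}$ replaces $a^-\to(a+1)^-$ and $a^+\to b^+$ by $a^+\to(a+1)^-$ and $a^-\to b^+$.

In $G^0$ and $G^\times$, the forward edges form two paths that are entered from and lead to every relay. Both graphs are therefore strongly connected. In $G^{ab}$, the plus players and the relays lie in one strong component. The path $1^-,\dots,a^-$ is entered from the relays and leads to $b^+$. The path $(a+1)^-,\dots,K^-$ is entered from $a^+$ and leads to the relays. So $G^{ab}$ is strongly connected too.

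The changes preserve out-degrees, which are at most $\Delta$. Hence every sequence in $\mathbb G$ satisfies Assumption 1 for every $B\ge1$. The family also has the following property.

**(P)** The out-degree of a player depends only on its class. Each player of $\mathcal C_b$ has the same number $n_{ba}$ of in-neighbors in $\mathcal C_a$. These numbers are the same for all graphs in $\mathbb G$.

For a parameter $q\in[1/3,1)$, define

$$h=\frac{1-q}{1+q},\qquad \tau=q\prod_{a=3}^{K-1}\big(1+q(d_a-1)\big). \tag{9}$$

Since $j!\ge\Delta^je^{-\Delta}$ for every $j$, we have $\prod_{a=1}^{K-1}d_a\ge e^{-\Delta}\Delta^{K-1}$. Together with $1+q(d_a-1)\ge qd_a$, this gives $\tau\ge\frac12q^{K-2}e^{-\Delta}\Delta^{K-1}$. In particular,

$$q=1-\frac1N\quad\Longrightarrow\quad h>\frac1{2N},\qquad \tau\ge\frac14e^{-\Delta}\Delta^{N/2-2}. \tag{10}$$

### B. Lower Bounds

Throughout this subsection, $N\ge7$ and $q\in[1/3,1)$. Two lemmas are needed. The first gives the two members of a class unequal weights that are preserved by communication.

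*Lemma 1:* There are positive weights $\pi_i$ that sum to one in each class, a signed mixture $\rho$ on $\mathbb G$ with norm $M\le1+1/\tau$, and a vector $v\in[-1,1]^N$, with the following properties.

(i) For all classes $\mathcal C_a,\mathcal C_b$ and all $j\in\mathcal C_a$,

$$\sum_{G\in\mathbb G}\rho(G)\sum_{i\in\mathcal C_b}\pi_i[A(G)]_{ij}=n_{ba}\pi_j. \tag{11}$$

(ii) $\sum_{i\in\mathcal C_b}\pi_iv_i=0$ for every class, whereas $\bar v\ge h/(4M)$. Also, $\max_i|v_i-\bar v|\le1$.

*Proof:* See Appendix A. ∎

The second lemma shows that no smooth algorithm responds, under $\rho$, to a change of the data in the direction $v$.

*Lemma 2:* Fix a smooth algorithm and a time interval $I$ starting at $t_0$. Let all graphs belong to $\mathbb G$. Set $\theta_t=\xi v$ for $t\in I$ and $\theta_t=0$ otherwise, and let $\dot x_t^i$ be the derivative of $x_t^i$ at $\xi=0$. For $t\ge t_0$, this derivative depends on the graph sequence only through $\mathscr G_{t_0},\dots,\mathscr G_{t-1}$, and

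$$\mathbb E_\rho\sum_{i\in\mathcal C_b}\pi_i\dot x_t^i=0\qquad\text{for every class }\mathcal C_b. \tag{12}$$

*Proof:* See Appendix B. ∎

*Theorem 1:* Every smooth anonymous algorithm satisfies

$$err(t)\ge\frac h4\,e^{-(t+1)/\tau}\qquad\text{for all }t\ge1,$$

even if the graphs are restricted to $\mathbb G$.

*Proof:* Apply Lemma 2 with $I=\{1,\dots,t\}$. It gives

$$\mathbb E_\rho\sum_{i\in\mathcal C_1}\pi_i(\bar v-\dot x_{t+1}^i)=\bar v.$$

By (1) and Lemma 1, some graph sequence and some player $i$ satisfy

$$|\dot x_{t+1}^i-\bar v|\ge\bar vM^{-t}\ge\frac h4M^{-(t+1)}\ge\frac h4e^{-(t+1)/\tau}.$$

For the inputs $\theta=\xi v$ and $\theta=-\xi v$, the signed errors of this player differ by $2\xi(\dot x_{t+1}^i-\bar v)+o(\xi)$. So one of them has modulus at least $\xi|\dot x_{t+1}^i-\bar v|+o(\xi)$. For both inputs, the denominator in (8) is at most $\xi$. Letting $\xi\downarrow0$ proves the claim. ∎

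*Theorem 2:* Fix a smooth anonymous algorithm, a horizon $T$ and an integer $1\le L\le\tau$. There is $\xi_0\in(0,1]$ with the following property. For every $\xi\in(0,\xi_0]$, some graph sequence in $\mathbb G$ and some game (5) with amplitude $\xi$ and dwell time $L$ give

$$\max_iReg_i(T)\ge\frac{h^2}{1000}\,\xi^2T. \tag{13}$$

If the algorithm is linear, one can take $\xi_0=1$.

*Proof:* Divide $\{1,\dots,T\}$ into consecutive blocks $I_k$ of length $L$, the last possibly shorter. The numbers $\hat\pi_i=\pi_i/(K+1)$ form a probability distribution on the players.

For $t\in I_k$, let $e_t^i=\dot x_t^i-(v_i-\bar v/2)$, where $\dot x_t^i$ is the derivative in Lemma 2 for $I=I_k$. By Lemma 1(ii) and (12), $\mathbb E_\rho\sum_i\hat\pi_ie_t^i=\bar v/2$. These errors depend only on the first $|I_k|-1$ graphs of the block. By (1), those graphs can be chosen so that

$$\Big|\frac1{|I_k|}\sum_{t\in I_k}\sum_i\hat\pi_ie_t^i\Big|\ge\frac{\bar v}{2M^{|I_k|-1}}\ge\frac h{8M^L}\ge\frac h{8e}. \tag{14}$$

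Make this choice in every block, and use $G^0$ at the remaining times. Jensen's inequality gives

$$\sum_{t=1}^T\sum_i\hat\pi_i(e_t^i)^2\ge\frac{h^2T}{64e^2}.$$

Now take independent uniform signs $\omega_k$, and set $\theta_t=\xi\omega_kv$ on $I_k$. For the fixed graph sequence, the decisions are jointly differentiable in all the data at zero. With $\mathbb E$ denoting expectation over the signs, it follows that

$$\mathbb E\big[\omega_k(x_t^i-x_t^{i*})\big]=\xi e_t^i+o(\xi),\qquad t\in I_k.$$

The constant term and the contributions of the other blocks vanish in this expectation. By the Cauchy–Schwarz inequality and (6),

$$\mathbb E\sum_i\hat\pi_iReg_i(T)\ge\frac{h^2\xi^2T}{128e^2}+o(\xi^2).$$

Since $128e^2<1000$, for every sufficiently small $\xi$ some choice of signs gives (13). For a linear algorithm the remainders vanish for all $\xi\le1$. ∎

*Remark 2:* For a nonlinear algorithm, $\xi_0$ may depend on the algorithm and on $T$. The theorems then limit guarantees that scale with the data, such as linear convergence rates and path-length bounds. They do not limit guarantees at a fixed absolute tolerance.

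For example, suppose that $\tau\ge1$ and that a smooth algorithm with $x_1=0$ guarantees

$$\sum_{t=1}^T\|x_t-x_t^*\|\le\Gamma\big(\|x_1-x_1^*\|+V_T\big)$$

on the games (5). Taking $T=L=\lfloor\tau\rfloor$ and letting $\xi\downarrow0$ gives $\sum_t\|e_t\|\le\Gamma\sqrt N$. Since $\hat\pi_i\le2/N$, inequality (14) forces $\Gamma\ge h\lfloor\tau\rfloor/(16e)$.

*Remark 3:* The proofs are unchanged if each player knows $\mathbb G$ and its own class, so that every name is shared by at most two players. Neither anonymity nor smoothness can simply be dropped. Players with unique names can flood their data in $N-1$ rounds when $B=1$, and the nonsmooth algorithm of [15] needs $2N-2$ rounds.

### C. Distributed Online Learning Algorithm Design

This subsection presents Algorithm 1. Set

$$D=\Delta B,\qquad \eta=\frac1{6D},\qquad \zeta=\frac{\eta}{eND^{N/2}},\qquad \Lambda=\frac{C_0^2}{\varsigma},$$

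$$k_0=\Big\lceil6N\ln\frac1\zeta\Big\rceil,\qquad R(\varepsilon)=Bk_0\Big\lceil\frac1\zeta\ln\frac{N}{\eta^N\varepsilon}\Big\rceil.$$

For $\varepsilon\in(0,1)$, with an absolute implied constant,

$$R(\varepsilon)=\mathscr O\big(BN^4D^{N/2+1}(\ln D)^2\ln(2/\varepsilon)\big). \tag{15}$$

The algorithm is assembled from standard parts: ratio consensus [6], a clipped penalty, and projected gradient steps on a stored game. What matters here is the time taken by the averaging routine.

---

**Algorithm 1** Online Lazy Push-sum Algorithm (player $i$)

**Routine** $\mathrm{Average}(y^i,\varepsilon)$: Set $(u^i,w^i)=(y^i,1)$. Repeat the following two steps $R(\varepsilon)/B$ times, and return $u^i/w^i$.

1. Broadcast the same pair $\eta(u^i,w^i)$ in $B$ consecutive rounds.
2. Subtract this pair from $(u^i,w^i)$ once for each out-edge of these rounds, and add all pairs received.

**Initialization:** Choose a common integer $Q\ge2$ and a decision $x^i\in\Omega_i$.

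**for** each epoch of $QR(Q^{-2})$ rounds, starting at time $t_0$, **do**

Play $x^i$ throughout the epoch. Store $H^i=H_{t_0}^i$ and $g^i=g_{t_0}^i$, and set $z_1^i=x^i$. For $k=1,\dots,Q$, with $\alpha_k=1/(\mu(k+1))$, compute

$$(\hat\sigma_k^i,\hat g_k^i)=\mathrm{Average}\big((\psi_i(z_k^i),g^i(z_k^i)),\,Q^{-2}\big), \tag{16a}$$

$$\lambda_k^i=\Lambda\,\Pi_{[0,1]^m}(Q\hat g_k^i), \tag{16b}$$

$$z_{k+1}^i=\Pi_{\Omega_i}\Big(z_k^i-\alpha_k\big(H^i(z_k^i,\hat\sigma_k^i)+\nabla g^i(z_k^i)^T\lambda_k^i\big)\Big). \tag{16c}$$

At the end of the epoch, set $x^i=z_{Q+1}^i$.

**end for**

---

### D. Performance Analysis

Below, $C$ denotes constants that depend only on $C_0,\mu,\varsigma$ and $m$.

*Lemma 3:* Under Assumption 1, every output of $\mathrm{Average}(\cdot,\varepsilon)$ is a convex combination of the inputs, with coefficients that depend only on the graphs. It lies within $\varepsilon\max_j\|y^j-\bar y\|$ of $\bar y$.

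*Proof:* See Appendix C. ∎

*Lemma 4:* Under Assumptions 1 and 2, every epoch ends with $\|z_{Q+1}-x_{t_0}^*\|\le C\sqrt{N/Q}$.

*Proof:* See Appendix D. ∎

*Theorem 3:* Under Assumptions 1 and 2, Algorithm 1 satisfies, for all $i$ and $T$,

$$\max\Big\{Reg_i(T),\frac{Rg(T)}{\sqrt N}\Big\}\le C\Big(T\sqrt{\frac NQ}+QR(Q^{-2})\big(\sqrt N+V_T\big)\Big). \tag{17}$$

*Proof:* Let $E=QR(Q^{-2})$. During the first epoch, $\|x_t-x_t^*\|\le C_0\sqrt N$. At any later time $t$, the preceding epoch began at some $t_0>t-2E$. Lemma 4 gives

$$\|x_t-x_t^*\|\le C\sqrt{N/Q}+\sum_{s=t_0}^{t-1}\|x_{s+1}^*-x_s^*\|.$$

Each increment is counted for at most $2E$ values of $t$. Hence $\sum_t\|x_t-x_t^*\|$ is bounded by the right side of (17).

By the gradient bounds, $Reg_i(T)\le C_0\sum_t\|x_t-x_t^*\|$. Since $x_t^*$ is feasible, we also have $Rg(T)\le C_0\sqrt N\sum_t\|x_t-x_t^*\|$. ∎

*Remark 4:* Suppose that a bound $V\ge V_T$ is known. Let $T_0=R(1/2)(1+V)$ and $Q=1+\lceil(T/T_0)^{2/3}\rceil$. For $T\ge T_0$, the right side of (17) is at most $C\sqrt N\,T^{2/3}T_0^{1/3}\ln(2T)$. We do not claim that this power of $T$ is optimal.

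The two corollaries below match the upper and lower bounds.

*Corollary 1:* Let $N\ge7$, $B=1$ and $0<\varepsilon\le(8N)^{-2}$. Let $T^*(\varepsilon)$ be the least $t\ge1$ for which some smooth anonymous algorithm has $err(t)\le\varepsilon$. Then

$$\frac1{16}e^{-\Delta}\Delta^{N/2-2}\ \le\ \frac{T^*(\varepsilon)}{\ln(1/\varepsilon)}\ \le\ \mathscr O\big(N^4\Delta^{N/2+1}(\ln\Delta)^2\big).$$

Thus the ratio is $\Delta^{N/2}$ up to polynomial factors for fixed $\Delta$, and $N^{(1/2+o(1))N}$ for unrestricted degrees.

*Proof:* Take $q=1-1/N$. By Theorem 1, $err(t)\le\varepsilon$ implies

$$2t\ge t+1\ge\tau\ln\frac1{8N\varepsilon}\ge\frac\tau2\ln\frac1\varepsilon.$$

Now use (10). The averaging routine is a linear anonymous algorithm, so Lemma 3 and (15) give the upper bound. ∎

*Corollary 2:* Let $N\ge7$ and $B=1$. Call $L$ *trackable* if there are a smooth anonymous algorithm and a time $T_1$ such that

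$$\max_iReg_i(T)\le\frac{\xi^2T}{4000N^2}$$

for all $T\ge T_1$, all $\xi\in(0,1]$, all graph sequences satisfying Assumption 1, and all games (5) with amplitude $\xi$ and dwell time $L$. The least trackable $L^*$ satisfies

$$\frac14e^{-\Delta}\Delta^{N/2-2}\le L^*\le N^{\mathscr O(1)}\Delta^{N/2}.$$

The same bounds hold if only linear algorithms are allowed.

*Proof:* The lower bound follows from Theorem 2 and (10).

For the upper bound, run Algorithm 1 on (5) from $x=0$. We first check that it is linear. By Lemma 3, $\hat g_k^i\le-1$, so $\lambda_k^i=0$. Before projection, (16c) reads

$$z_{k+1}^i=(1-\alpha_k)z_k^i+\alpha_k(\theta^i-\bar z_k-\delta_k^i),\qquad |\delta_k^i|\le\tfrac14\max_j|z_k^j-\bar z_k|.$$

Since $\alpha_k\le1/2$, this update preserves the inequalities $|\bar z_k|\le1$ and $\max_j|z_k^j-\bar z_k|\le4$. The iterates therefore stay in $[-5,5]$, and the projection never acts.

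So the algorithm is smooth and its decisions are homogeneous linear functions of the data. By (6), it suffices to treat $\xi=1$, where $V_T\le2\sqrt N\,T/L$. For $T\ge L$, inequality (17) gives

$$\frac{Reg_i(T)}T\le C\sqrt N\Big(\frac1{\sqrt Q}+\frac{QR(Q^{-2})}L\Big).$$

Take $Q=cN^5$ and $L=cN^3QR(Q^{-2})$, with $c$ a large absolute integer, and use (15). ∎

*Remark 5:* The lower bounds hold for every $B$. By (15), the exponent $N^{(1/2+o(1))N}$ for unrestricted degrees therefore remains exact whenever $\ln B=o(\ln N)$.

## IV. EXAMPLE

Regard (5) as an electricity market with $N$ wind farms. Here $x^i$ is the deviation of a farm from its scheduled output, and $\theta_t^i$ is a private change in its profit margin. The numbers below are evaluations of (9) with $q=1/2$ and $h=1/3$; no simulation is involved. In this case $\tau=2^{K-4}$ for $\Delta=3$, and $\tau=K!/(6\cdot2^{K-2})$ for unrestricted degrees.

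| $N$ | $\tau$ for $\Delta=3$ | $\tau$ for $\Delta=N-1$ |
|---|---|---|
| 30 | $1.0\times10^3$ | $3.5\times10^6$ |
| 50 | $1.0\times10^6$ | $2.5\times10^{16}$ |
| 100 | $3.5\times10^{13}$ | $7.2\times10^{47}$ |

Consider 50 farms with unrestricted degrees. By Theorem 1, every smooth anonymous algorithm still has worst-case relative error above $5\%$ after $10^{16}$ rounds. By Theorem 2, every linear one can be forced to incur regret $T/9000$ in a market that changes once in $10^{16}$ rounds. For comparison, on strongly connected regular digraphs the time constant of push-sum is at most $4N^3=5\times10^5$ (see [7]).

## V. CONCLUSIONS

This paper has determined the exponential cost of time-varying unbalanced communication for deterministic smooth anonymous broadcast algorithms. For strongly connected graphs with a fixed out-degree bound $\Delta\ge3$, the optimal time per digit of averaging accuracy is $\Delta^{N/2}$, up to polynomial factors. The least trackable dwell time in Cournot games is of the same order. Within this class, no choice of weights, stepsizes or memory removes the cost. The exact dependence on $B$ and the factor $e^{\Delta}$ between the bounds are left open.

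## APPENDIX

### A. Proof of Lemma 1

*Step 1: the weights.* Let $p_1=1/(1+q)\in(1/2,3/4]$. We seek $p_1\ge p_2\ge\dots\ge p_K=1/2$ such that, for $2\le a<K$,

$$(1-p_{a+1})(1-\beta_a)=1-p_a,\qquad \beta_a:=\sum_{b=1}^{d_a-1}\beta_{ab},\qquad \beta_{ab}:=1-\frac{p_a}{p_b}. \tag{18}$$

Given $p_2\in[1/2,p_1]$, define recursively

$$p_{a+1}=1-\frac{1-p_a}{\max\{1-\beta_a,\ \frac43(1-p_a)\}}.$$

By induction, $\beta_a\ge0$ and $1/4\le p_{a+1}\le p_a$. The value $p_K$ is continuous in $p_2$. It equals $p_1>1/2$ when $p_2=p_1$, and it is at most $1/2$ when $p_2=1/2$. So some $p_2<p_1$ gives $p_K=1/2$. For this choice the second term never attains the maximum, because that would give $p_{a+1}=1/4$. Hence (18) holds.

Set $\pi_{a^+}=p_a$ and $\pi_{a^-}=1-p_a$, and let $\pi$ be uniform on $\mathcal C_0$.

*Step 2: growth of the increments.* Let $y_a=p_a-p_{a+1}$ and $\Sigma_a=\sum_{b=1}^{d_a-1}(p_b-p_a)$. For $2\le a<K$, equation (18) gives

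$$y_a=(1-p_{a+1})\beta_a\ge\frac{1-p_1}{p_1}\Sigma_a=q\Sigma_a. \tag{19}$$

Also $\Sigma_2=y_1$, and

$$\Sigma_{a+1}=\Sigma_a+(d_{a+1}-1)y_a\ge\big(1+q(d_{a+1}-1)\big)\Sigma_a.$$

Therefore $y_{K-1}\ge\tau y_1>0$. Since $K\ge3$, it follows that $2p_2-1\ge2y_{K-1}\ge2\tau y_1$.

*Step 3: the mixture.* Put $\nu=y_1/(2p_2-1)$, so that $0<\nu\le1/(2\tau)$. Define

$$\rho(G^{ab})=\beta_{ab},\qquad \rho(G^\times)=-\nu,\qquad \rho(G^0)=1+\nu-\sum_{a=2}^{K-1}\beta_a.$$

By (19), $\sum_a\beta_a\le(p_1-1/2)/(1-p_1)\le1$. So only $G^\times$ has negative weight. As $2p_1-1=h$,

$$M=1+2\nu=\frac h{2p_2-1}\le1+\frac1\tau. \tag{20}$$

*Step 4: proof of (11).* By (P), both sides of (11) sum to $n_{ba}$ over $j\in\mathcal C_a$. Classes have at most two members, so it suffices to check one sender $j$ for each pair of classes joined by edges.

- From $\mathcal C_K$ to $\mathcal C_0$, and from $\mathcal C_0$ to $\mathcal C_1$, all edges are present and $\pi$ is uniform on the sending class. Both sides equal $1$.
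- Consider the backward edges from $\mathcal C_a$ to $\mathcal C_b$. In $G^{ab}$, no member of $\mathcal C_b$ hears $a^+$. In every other graph only $b^+$ does. For $j=a^+$, the left side is $(1-\beta_{ab})p_b=p_a$.
- Consider the forward edges from $\mathcal C_a$, with $a\ge2$. In the graphs $G^{ab}$, $1\le b<d_a$, no member of $\mathcal C_{a+1}$ hears $a^-$. In every other graph only $(a+1)^-$ does. For $j=a^-$, the left side is $(1-\beta_a)(1-p_{a+1})=1-p_a$.
- From $\mathcal C_1$ to $\mathcal C_2$, the left side for $j=1^+$ is $(1+\nu)p_2-\nu(1-p_2)=p_1$.

In the last three cases each receiver has one in-neighbor in the sending class, so (11) follows.

*Step 5: the direction $v$.* Set $v_{a^+}=p_a-1$ and $v_{a^-}=p_a$, and let $v$ vanish on $\mathcal C_0$. Its $\pi$-weighted sum over each class is zero, and $N\bar v=\sum_{a=1}^K(2p_a-1)$.

Both $\beta_a$ and $1-p_{a+1}$ are nondecreasing in $a$, so $y_2\le\dots\le y_{K-1}$ by (19). Thus $2p_a-1$ is concave on $\{2,\dots,K\}$ and vanishes at $K$. Using $p_1\ge p_2$ and (20), we obtain

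$$N\bar v\ge\Big(1+\frac{K-1}2\Big)(2p_2-1)\ge\frac N4\cdot\frac hM.$$

Finally, $v_i\in[-1/2,3/4]$ and $0\le\bar v\le Kh/N\le1/4$, so $|v_i-\bar v|\le1$. ∎

### B. Proof of Lemma 2

First take $\xi=0$. By (P) and induction on $t$, the state of a player depends only on its class and on $t$. In particular, it is the same for all graph sequences in $\mathbb G$.

Now differentiate (7) at $\xi=0$, denoting derivatives by dots. At this point, messages from the same class are equal. Since $U_t$ is symmetric in the messages, its partial derivatives with respect to these messages are equal too. For $i\in\mathcal C_b$, the chain rule gives

$$\dot s_{t+1}^i=Y_t^b\dot\chi_t^i+\sum_aZ_t^{ba}\sum_{j\in\mathcal C_a}[A(\mathscr G_t)]_{ij}\dot\chi_t^j,\qquad \dot x_t^i=W_t^b\dot s_t^i. \tag{21}$$

The matrices $Y_t^b$, $Z_t^{ba}$ and $W_t^b$ depend neither on the graph sequence nor on the member $i$ of the class. Since $\dot s_{t_0}^i=0$, the vector $\dot\chi_t^i$ depends only on $\mathscr G_{t_0},\dots,\mathscr G_{t-1}$.

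Let $\kappa_t^b=\mathbb E_\rho\sum_{i\in\mathcal C_b}\pi_i\dot\chi_t^i$. Its data component is always zero by Lemma 1(ii), and so $\kappa_{t_0}^b=0$. Multiply the first equation of (21) by $\pi_i$, sum over $i\in\mathcal C_b$, and apply $\mathbb E_\rho$, summing over $\mathscr G_t$ first. By (11), the state component of $\kappa_{t+1}^b$ equals

$$Y_t^b\kappa_t^b+\sum_an_{ba}Z_t^{ba}\kappa_t^a.$$

By induction, $\kappa_t^b=0$ for all $b$ and all $t\ge t_0$. The second equation of (21) now gives (12). ∎

### C. Proof of Lemma 3

Each repetition multiplies $u$ and $w$ by a column-stochastic matrix. Its diagonal entries are at least $1-\eta D=5/6$. Its entries are at least $\eta$ on the edges of a strongly connected graph.

Let $p$ and $p'$ be probability vectors evolving under the same sequence of such matrices. Define

$$S(p)=\{i:p_i\ge\zeta\},\qquad \Psi(p)=\sum_i\ln\max\{p_i,\zeta\}.$$

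Since $\zeta<1/N$, the set $S(p)$ is nonempty and $N\ln\zeta<\Psi(p)\le0$. We claim that $S(p)$ and $S(p')$ meet at one of the times $0,\dots,k_0-1$.

Suppose that they are disjoint at the current time. Let $i_0$ maximize $p_i$. The current graph has a simple path $i_0,\dots,i_l$ whose last vertex is its only vertex outside $S(p)$. Write $p^+$ for the next vector. The terms of $\Psi$ change as follows.

- For $0<j<l$, the weighted arithmetic–geometric mean inequality gives
$$p_{i_j}^+\ge\frac56p_{i_j}+\frac16\,\frac{p_{i_{j-1}}}D\ge p_{i_j}^{5/6}\Big(\frac{p_{i_{j-1}}}D\Big)^{1/6}.$$
The change is at least $\frac16\ln(p_{i_{j-1}}/p_{i_j})-\frac16\ln D$.
- For every other vertex of $S(p)$, the change is at least $\ln\frac56$. This is at least $-\frac16\ln D$, because $(6/5)^6<3\le D$.
- For $i_l$, the change is at least $\max\{0,\ln(\eta p_{i_{l-1}}/\zeta)\}\ge\frac16\ln(\eta p_{i_{l-1}}/\zeta)$.
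- For the remaining vertices, the change is nonnegative.

Summing, and using $p_{i_0}\ge1/N$, we get

$$\Psi(p^+)-\Psi(p)\ge\frac16\Big(\ln\frac\eta{N\zeta}-|S(p)|\ln D\Big)=\frac16\Big(1+\big(\tfrac N2-|S(p)|\big)\ln D\Big).$$

The same bound holds for $p'$. As $|S(p)|+|S(p')|\le N$, the sum $\Psi(p)+\Psi(p')$ increases by at least $1/3$. Its total increase is less than $2N\ln(1/\zeta)\le k_0/3$, which proves the claim.

When the sets meet, $\|p-p'\|_1\le2(1-\zeta)$, and this distance never increases. Apply this to pairs of coordinate vectors. Any zero-sum vector $y$ is a nonnegative combination of differences of coordinate vectors, with total coefficient $\|y\|_1/2$. Hence a product of $k_0$ of the matrices contracts its $\ell_1$ norm by the factor $1-\zeta$.

Let $\Phi$ be the product of all the matrices used by the routine. The output of player $i$ is $\sum_j\Phi_{ij}y^j/w^i$ with $w^i=\sum_j\Phi_{ij}$, which is a convex combination. By strong connectivity, all entries of a product of $N-1$ of the matrices are at least $\eta^{N-1}$. Since the weights always sum to $N$, the final weights satisfy $w^i\ge\eta^N$. For scalar inputs, the error is therefore at most

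$$\eta^{-N}\|\Phi(y-\bar y1_N)\|_1\le N\eta^{-N}(1-\zeta)^{R(\varepsilon)/(Bk_0)}\max_j|y^j-\bar y|\le\varepsilon\max_j|y^j-\bar y|.$$

For vector inputs, apply this to the inner product with each unit vector. ∎

### D. Proof of Lemma 4

We omit the index $t_0$. The point $x^*$ minimizes $\langle F(x^*),\cdot\rangle$ over the feasible set. By Slater's condition, there is $\lambda^*\ge0$ such that

$$\langle F(x^*),x-x^*\rangle+N\langle\lambda^*,\bar g(x)\rangle\ge0\qquad\text{for all }x\in\Omega. \tag{22}$$

Taking $x=\hat x$ gives $\|\lambda^*\|_1\le C_0^2/\varsigma=\Lambda$.

Let $\lambda_k=\Lambda\,\Pi_{[0,1]^m}(Q\bar g(z_k))$. A component of $\lambda_k$ is $0$ where $\bar g(z_k)\le0$, and it is $\Lambda$ where $\bar g(z_k)\ge1/Q$. Only the other components can contribute negatively to the following inner product, so

$$\langle\lambda_k-\lambda^*,\bar g(z_k)\rangle\ge-m\Lambda/Q. \tag{23}$$

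Let $r_k^i$ be the direction multiplying $\alpha_k$ in (16c). By Lemma 3, the error in (16a) is at most $3C_0/Q^2$. Hence $\|r_k^i\|\le C$, and $r_k^i$ is within $C/Q$ of $\nabla_{x^i}f^i(z_k)+\nabla g^i(z_k^i)^T\lambda_k$. Convexity of the $g^i$ and feasibility of $x^*$ give

$$\langle r_k,z_k-x^*\rangle\ge\langle F(z_k),z_k-x^*\rangle+N\langle\lambda_k,\bar g(z_k)\rangle-\frac{CN}Q.$$

By strong monotonicity, (22) and (23), it follows that

$$\langle r_k,z_k-x^*\rangle\ge\mu\|z_k-x^*\|^2-\frac{CN}Q.$$

Put $a_k=\|z_k-x^*\|^2/N$. The projection is nonexpansive and $k\le Q$, so

$$a_{k+1}\le(1-2\mu\alpha_k)a_k+\frac{C\alpha_k}Q+C\alpha_k^2\le\frac{k-1}{k+1}a_k+\frac C{k(k+1)}.$$

Multiplying by $k(k+1)$ and summing over $k=1,\dots,Q$ yields $a_{Q+1}\le C/(Q+1)$. ∎
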